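# Note on the regret of approximate Thompson sampling

Claude

*Autonomous unpublished manuscript*

## Summary

Approximate Thompson sampling chooses each decision by perturbing an estimate of the system dynamics and planning over a truncated horizon. Hu et al. (2019) bounded its regret at time $t$ by $O_P\{(r^t/t)^{1/2}+\gamma^{r^t}\}$, where $r^t$ is the horizon and $\gamma$ the discount factor. We give a short, self-contained proof whose only analytic tool is the inequality $e^x\ge 1+x$. It yields the sharper rate $O_P(t^{-1/2}+\gamma^{r^t})$, and also their finite sample bound. Their moment condition on the likelihood does not say how actions are selected. We read it as a condition on the model, and show by example that the theorem is false if it is imposed only on the algorithm's own data stream.

*Some key words:* Change of measure; Markov decision process; Regret; Thompson sampling.

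## 1. Introduction

When an epidemic or a wildlife population is managed from a single stream of data, decisions must be made while the model of the system is still being fitted. Following Thompson (1933), one can draw a plausible parameter value at each time point and act as though it were correct. Hu et al. (2019) proposed a version of this idea for large problems, in which the draw comes from the estimated sampling distribution of the maximum likelihood estimator and planning stops after $r^t$ steps. Their main result, Theorem 1, is a rate of convergence for the regret of the resulting strategy.

This note derives that result from a one-line change of measure, applied to one utility at a time. The argument needs no Bellman equation, expansion of the likelihood or concentration inequality, and it quotes no lemma. Because each utility keeps its own discount weight, the errors are summable and the factor $(r^t)^{1/2}$ disappears. The original proof is in a supplement that was not available to us, so we cannot compare the two line by line. We know of no other proof of the theorem.

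The closest earlier work concerns the simulation lemma of Kearns & Singh (2002), which compares the values of a strategy under two models. The step from such a comparison to a regret bound is standard, and Lobel & Parr (2024) also compare the models one time point at a time. The versions we know do not give the theorem directly: (i) those just cited require transition errors to be small uniformly over states, which is not assumed here; (ii) the version in Foster & Rakhlin (2023) leaves a distance between trajectory distributions to be bounded; and (iii) that of Hanna et al. (2017) involves the square root of a Kullback–Leibler divergence, so inserting the likelihood condition below gives order $t^{-1/4}$. Zhou et al. (2024) obtain parametric rates under different, Wasserstein-type, conditions. Our change of measure is a form of the classical bound on total variation by the mean absolute log likelihood ratio. Bounds of this type go back to Pinsker (1964); see Verdú (2014) and Sason & Verdú (2016, Section V). Thus the ingredients are known, and our contribution is to show that this one inequality suffices.

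Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 gives an example concerning the likelihood condition. Section 5 contains concluding remarks. The proofs follow in the Supplementary material at the end of this note.

## 2. Approximate Thompson sampling with parametric models

The setting and the labels of the assumptions are those of Hu et al. (2019). At time $t=1,2,\ldots$ the state is $S^t\in\mathbb R^p$, the action is $A^t\in\mathcal A$, and the utility is $U^t=U(S^{t+1},A^t,S^t)$. Overlines denote histories, and $H^t=(\overline S^t,\overline A^t)$. A strategy maps states to actions, and $\Pi$ is a fixed class of strategies. The basic assumptions are: (A0) the next state depends on the past only through the current state and action; (A1) given the observed past, $A^t$ is independent of the potential states and utilities; (A2) given the observed past, every action in $\{\pi(S^t):\pi\in\Pi\}$ has positive probability; and (A3) the observed states are the potential states under the actions taken.

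The initial density $f^1$ is known. The transition density is $f(s'\mid s,a;\theta)$, where $\theta\in\Theta\subseteq\mathbb R^q$ has true value $\theta^*$. Under (A0)–(A3), the first $t$ states under strategy $\pi$ have density

$$
f^1(s^1)\prod_{v=2}^{t} f\{s^v\mid s^{v-1},\pi(s^{v-1});\theta\}
\tag{1}
$$

with respect to a measure that does not depend on $\theta$. Write $E^\pi_\theta$ for the corresponding expectation. For $\gamma\in(0,1)$, the value of $\pi$ and its truncation are

$$
V_\theta(\pi)=\sum_{v\ge1}\gamma^{v-1}E^\pi_\theta U^v,
\qquad
V^r_\theta(\pi)=\sum_{v=1}^{r}\gamma^{v-1}E^\pi_\theta U^v .
$$

Let $\pi^{\rm opt}$ maximize $V_{\theta^*}$ over $\Pi$. The regret of $\pi$ is $V_{\theta^*}(\pi^{\rm opt})-V_{\theta^*}(\pi)$.

Let $\ell^t$ be the log likelihood at time $t$. The distributions used to select actions cancel from the log likelihood ratio, which is

$$
\Lambda^t(\theta)=\ell^t(\theta)-\ell^t(\theta^*)
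=\sum_{v=2}^t\log\frac{f(S^v\mid S^{v-1},A^{v-1};\theta)}{f(S^v\mid S^{v-1},A^{v-1};\theta^*)} .
$$

The maximum likelihood estimator $\widehat\theta^t$ is assumed to satisfy $t^{1/2}(\widehat\theta^t-\theta^*)\to N(0,\Omega)$ in distribution, and $\widehat\Omega^t$ is a consistent estimator of $\Omega$.

Starting from a possibly random $\widetilde\theta^1$, the algorithm repeats three steps: (i) find a maximizer $\widehat\pi^t$ of $V^{r^t}_{\widetilde\theta^t}$ over $\Pi$; (ii) take action $\widehat\pi^t(S^t)$ and observe $S^{t+1}$; and (iii) obtain $\widetilde\theta^{t+1}$ by projecting onto $\Theta$ a draw from $N\{\widehat\theta^{t+1},\widehat\Omega^{t+1}/(t+1)\}$. As in the original paper, the maximizers are taken to exist. Ties may be broken in any way.

## 3. Asymptotic properties

Let $\|\cdot\|$ be the Euclidean norm. The remaining assumptions are: (A4) $|U^t|\le1$ with probability one; (A5) $\Theta=\mathbb R^q$; (A6) $E\,t^{1/2}\|\widetilde\theta^t-\theta^*\|=O(1)$; and (A7) for all $t$ and $\theta$,

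$$
|\Lambda^t(\theta)|\le|(\theta-\theta^*)^{\mathrm T}D^t|,
\qquad\text{where}\quad E\,t^{-1/2}\|D^t\|=O(1).
$$

Assumption (A4) is understood to hold under each parameter value and strategy, so that the values being maximized are defined. Hu et al. write (A6) without the norm. This makes no difference here, since we use only $\widetilde\theta^t-\theta^*=O_P(t^{-1/2})$, which also follows from the assumptions on $\widehat\theta^t$ and $\widehat\Omega^t$.

The expectation in (A7) depends on how actions are selected, which Hu et al. leave unspecified. We read (A7) as a property of the model: it holds under $\theta^*$, with a common bound, however the actions allowed by $\Pi$ are selected. Remark 1 shows that the common bound need not be assumed. Section 4 shows that their theorem fails if (A7) is required only of the algorithm's own data.

By the Cauchy–Schwarz inequality, (A7) gives a constant $C\ge1$ such that

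$$
E^\pi_{\theta^*}|\Lambda^t(\theta)|\le C\,t\,\|\theta-\theta^*\|
\qquad(t\ge1,\ \pi\in\Pi,\ \|\theta-\theta^*\|\le1).
\tag{2}
$$

Nothing else about (A7) is used. Put $L=8C/(1-\gamma)^2$.

**Theorem 1.** *Assume (A0)–(A6) and either (A7) or (2). For any sequence of positive integers $r^t$,*

$$
V_{\theta^*}(\pi^{\rm opt})-V_{\theta^*}(\widehat\pi^t)
\le L\|\widetilde\theta^t-\theta^*\|+\frac{2\gamma^{r^t}}{1-\gamma}.
\tag{3}
$$

*Hence the regret is $O_P(t^{-1/2}+\gamma^{r^t})$. If $r^t\ge\lfloor-\log(t)/\log(\gamma^2)\rfloor$, it is $O_P(t^{-1/2})$.*

Since $r^t\ge1$, this contains Theorem 1 of Hu et al. (2019), where the two rates are $O_P\{(r^t/t)^{1/2}+\gamma^{r^t}\}$ and $O_P[\{\log(t)/t\}^{1/2}]$. Condition (2) is also strictly weaker than (A7). For example, if $S^2,S^3,\ldots$ are independent $N(\theta,1)$ variables and $\epsilon=|\theta-\theta^*|$, then

$$
(t-1)\epsilon^2/2\le E|\Lambda^t(\theta)|\le t^{1/2}\epsilon+t\epsilon^2/2,
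$$

so (2) holds but (A7) does not.

Inequality (3) also converts tail bounds for $\widetilde\theta^t$ into tail bounds for the regret. For their finite sample result, Hu et al. use the following conditions, in which $b,c,M,\eta,\sigma,\varsigma$ are positive constants and the bounds hold with probability one:

(A6′) $t^{1/2}(\widetilde\theta^t-\theta^*)=t^{-1/2}\sum_{v=1}^t\phi^v(H^v)+W^t$, where $\|\phi^v\|\le b$, $E(\phi^v\mid H^{v-1})=0$, and $E\exp(\lambda t^\varsigma W^t_j)\le\exp(\lambda^2\sigma^2/2)$ for all $t$, $j$ and real $\lambda$;

(A7′) $\Lambda^t(\theta)=(\theta-\theta^*)^{\mathrm T}D^t+Q^t(\theta)$, where $\|D^t\|\le ct^{1/2}$ and $|Q^t(\theta)|\le tM\|\theta-\theta^*\|^{1+\eta}$.

It is enough here that (A7′) hold for the algorithm's own data.

**Theorem 2.** *Assume (A0)–(A5), (A6′) and (A7′). Define $L$ using $C=1+c+M$, and let $\kappa=1/\{32qL^2\max(b,\sigma)^2\}$. If $\delta>0$ and $\gamma^{r^t}\le\delta(1-\gamma)/4$, then*

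$$
\mathrm{pr}\{V_{\theta^*}(\pi^{\rm opt})-V_{\theta^*}(\widehat\pi^t)>\delta\}\le4q\exp(-\kappa t\delta^2).
$$

Theorem 2 of Hu et al. (2019) requires $\gamma^{r^t}\le2\delta(1-\gamma)/15$ and bounds the same probability by

$$
K_1\exp(-K_2t\rho^2)+K_1\exp\left[-\frac{K_5t\delta^2}{\big\{r^t(1-\gamma^{r^t})\big(K_3/\sqrt{r^t}+K_4\rho^\eta\big)\big\}^2}\right],
$$

where $\rho\ge0$ is their radius of regret at $\delta/5$ and the $K_j$ are free of $t$ and $\delta$. Take $K_1=4q$, $K_3=1/(1-\gamma)$, $K_5=\kappa$ and any $K_2,K_4>0$. The expression in braces is then at least one, so their second term alone is at least as large as our bound.

*Remark 1.* Suppose only that (A7) holds for each randomized way of selecting actions that satisfies (A2), with a bound that may depend on the selection rule. Then (2) still holds, by the usual argument for uniform boundedness. Otherwise there are $\pi_n,t_n,\theta_n$ $(n\ge1)$ with

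$$
E^{\pi_n}_{\theta^*}|\Lambda^{t_n}(\theta_n)|>4^nt_n\|\theta_n-\theta^*\|.
$$

Randomize once at the outset, running the algorithm with probability $1/2$ and following $\pi_n$ with probability $2^{-n-1}$. This rule satisfies (A2), yet it has $E\|D^{t_n}\|\ge2^{n-1}t_n$ for every $n$, contradicting (A7).

## 4. Illustrative example

This section is not used in the proofs. It gives a model in which (A0)–(A6) hold, and (A7) holds for the algorithm's data and for each $\pi\in\Pi$ separately, yet the regret is of order $(\log t)^{-2}$. Neither of these narrower readings of (A7) can therefore support the rate stated by Hu et al.

### 4.1. The model

Let $\Theta=\mathbb R$, $\theta^*=0$ and $\mathcal A=\{0,1\}$. The first state reveals an integer $K\ge1$ with $\mathrm{pr}(K=k)=w_k=1/\{k(k+1)\}$. Let $\Pi=\{\pi_0,\pi_1,\ldots\}$, where $\pi_k$ takes action 1 exactly when $t=1$ and $K=k$. All utilities are zero, except that action 1 at time 1 gives $U^1=1$ with probability $g(2^K|\theta|)$ and $U^1=-1$ otherwise, where

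$$
g(x)=\max\{1/4,\ 3/4-|x-3/2|/2\}.
$$

The first transition also reveals an independent variable $Z$ with density $\varphi(z)\{1+\tanh(\theta\operatorname{sign}z)\}$, where $\varphi$ is the standard normal density. Finally, there is an alarm that stays on once triggered. Given the other variables, it is still off at time $t\ge2$ with probability $\exp\{-(t^{1/2}|\theta|-|Z|)_+\}$. The state at time $t\ge2$ records $t$, $K$, $U^1$, $Z$ and the alarm, so the process is Markov with stationary transitions.

Run the algorithm with $\widetilde\theta^1$ uniform on $(-1,1)$, $\widehat\Omega^t=1$, any horizons $r^t$, and independent randomization. Then (A0), (A1) and (A3)–(A5) hold by construction.

### 4.2. The assumptions and the regret

For every $r$, we have $V^r_\theta(\pi_0)=0$ and $V^r_\theta(\pi_k)=w_k\{2g(2^k|\theta|)-1\}$ for $k\ge1$. If $1<2^k|\theta|<2$, the unique maximizer is therefore $\pi_k$, whose regret is $w_k/2$. In particular $\mathrm{pr}(A^1=1\mid K)=2^{-K}$. This verifies (A2), because only action 0 is available after time 1.

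Under $\theta^*$ the alarm is never triggered. Hence, for $t\ge2$, $\Lambda^t=J+h^t$, where

$$
h^t(\theta)=\log\{1+\tanh(\theta\operatorname{sign}Z)\}-(t^{1/2}|\theta|-|Z|)_+
$$

and $J$ is the contribution of $U^1$. We have $|J(\theta)|\le A^1\log3$, and $J(\theta)=0$ for $|\theta|\le2^{-K-1}$. The derivative of $\log(1+\tanh x)$ is $1-\tanh x\in(0,2)$, so

$$
|\Lambda^t(\theta)|\le|\theta|D^t,\qquad D^t=2^{K+1}A^1\log3+2+t^{1/2}.
$$

Under the algorithm, $ED^t=2\log3+2+t^{1/2}$. Under $\pi_k$, $D^t\le2^{k+1}\log3+2+t^{1/2}$. Thus (A7) holds in both narrower senses.

The function $\Lambda^t$ is continuous and tends to $-\infty$ as $|\theta|\to\infty$, so $\widehat\theta^t$ exists. From $\Lambda^t(\widehat\theta^t)\ge0$ we obtain $t^{1/2}|\widehat\theta^t|\le|Z|+\log6$, which gives (A6). As a function of $x=\theta\operatorname{sign}Z$, $h^t$ is negative for $x<0$, increases from zero on $[0,t^{-1/2}|Z|]$, and decreases thereafter. Its unique maximizer is thus $\theta=t^{-1/2}Z$. For all large $t$, both this point and $\widehat\theta^t$ lie where $J$ vanishes, and so they coincide. Therefore $t^{1/2}\widehat\theta^t\to Z\sim N(0,1)$ almost surely, as Section 2 requires.

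It follows that $t^{1/2}\widetilde\theta^t\to N(0,2)$ in distribution. With probability tending to one, $\widehat\pi^t=\pi_k$ with $k=\lceil-\log_2|\widetilde\theta^t|\rceil=\tfrac12\log_2t+O_P(1)$. Consequently

$$
(\log_2t)^2\{V_{\theta^*}(\pi^{\rm opt})-V_{\theta^*}(\widehat\pi^t)\}\to2
$$

in probability.

## 5. Discussion

The bound (3) holds for every realization of the data and does not depend on how $\widetilde\theta^t$ was produced. Any rate of convergence for the sampled parameter therefore passes to the regret, up to the truncation error. The bound also decreases in $r^t$, so it attaches no statistical cost to a long planning horizon.

Like Hu et al. (2019), we have assumed that the parameter is estimated at rate $t^{-1/2}$. Whether the algorithm explores enough to achieve this in a given model is a separate question. We have not considered their corollary on eventual selection of an optimal strategy, or their remark on models of growing dimension.

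## Supplementary material

### Proof of Theorem 1

Fix $r\ge1$ and a non-random $\theta$. Let $\widehat\pi$ maximize $V^r_\theta$ over $\Pi$, and put $\epsilon=\|\theta-\theta^*\|$. If $\epsilon>1$, the regret of $\widehat\pi$ is at most $2/(1-\gamma)\le L\epsilon$. So suppose that $\epsilon\le1$.

Fix $\pi\in\Pi$ and $v\ge1$, and write $\Lambda=\Lambda^{v+1}(\theta)$. For either choice of sign, $G=1\pm U^v$ lies in $[0,2]$, and so

$$
E^\pi_\theta G\ \ge\ E^\pi_{\theta^*}(Ge^{\Lambda})\ \ge\ E^\pi_{\theta^*}\{G(1+\Lambda)\}\ \ge\ E^\pi_{\theta^*}G-2E^\pi_{\theta^*}|\Lambda| .
$$

The first inequality holds because, by (1), its right side is the integral defining its left side, restricted to paths of positive density under $\theta^*$. The two signs and (2) give $|E^\pi_\theta U^v-E^\pi_{\theta^*}U^v|\le2C(v+1)\epsilon\le4Cv\epsilon$. Summing over $v$, we find that for every $\pi\in\Pi$,

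$$
|V^r_\theta(\pi)-V_{\theta^*}(\pi)|
\le4C\epsilon\sum_{v\le r}v\gamma^{v-1}+\sum_{v>r}\gamma^{v-1}
\le\frac{L\epsilon}{2}+\frac{\gamma^r}{1-\gamma}.
$$

Call the right side $\Delta$. By the choice of $\widehat\pi$,

$$
V_{\theta^*}(\pi^{\rm opt})\le V^r_\theta(\pi^{\rm opt})+\Delta\le V^r_\theta(\widehat\pi)+\Delta\le V_{\theta^*}(\widehat\pi)+2\Delta .
$$

The regret is thus at most $L\epsilon+2\gamma^r/(1-\gamma)$ for every $\theta$ and $r$. Substituting $\widetilde\theta^t$ and $r^t$ gives (3), and the first rate follows from (A6). The second follows because $r^t\ge\lfloor-\log(t)/\log(\gamma^2)\rfloor$ implies $\gamma^{r^t}\le\gamma^{-1}t^{-1/2}$. $\square$

### Proof of Theorem 2

Fix $t$ and $\theta$ with $\|\theta-\theta^*\|\le1$. By (A7′), the observed data satisfy $|\Lambda^t(\theta)|\le(c+M)t\|\theta-\theta^*\|$ with probability one. On histories that follow $\pi\in\Pi$, the observed density is (1) at $\theta^*$ multiplied by action probabilities, which are positive by (A2). The same bound therefore holds with probability one under $\pi$. This gives (2), and hence (3), whose proof did not use (A6).

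By (3) and the condition on $r^t$, regret greater than $\delta$ forces $\|\widetilde\theta^t-\theta^*\|>\delta/(2L)$. By (A6′), one of the $2q$ variables

$$
t^{-1/2}\sum_{v\le t}\phi^v_j,\qquad W^t_j\qquad(j=1,\ldots,q)
$$

then exceeds $x=t^{1/2}\delta/(4Lq^{1/2})$ in absolute value.

The Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) states that a sum of $t$ martingale differences, each bounded in absolute value by $b$, exceeds $xt^{1/2}$ in absolute value with probability at most $2\exp\{-x^2/(2b^2)\}$. Since $t^\varsigma\ge1$, Markov's inequality with $\lambda=\pm x/\sigma^2$ in (A6′) gives $\mathrm{pr}(|W^t_j|>x)\le2\exp\{-x^2/(2\sigma^2)\}$. The sum of these $2q$ bounds is at most $4q\exp(-\kappa t\delta^2)$. $\square$
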